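\documentclass[11pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\DeclarePairedDelimiter{\norm}\lVert\rVert
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\title{A Simple Proof of the Stability Theorems for\\ Combined Layer and Unit Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorems of Guenter and Sideris on domains of attraction for combined layer and unit pruning of deep neural networks. The key observation is that the squared distance to the set of pruned states of a layer is a strict Lyapunov function. Thus, one differential inequality yields invariance, stability and attraction, with no invariance principle and no case analysis. The estimates on the network needed for this inequality follow from compactness and the mean value theorem, and they also give the theorem on units in a few lines. We recover the original domains of attraction without the Lipschitz assumption on the dynamics, and we obtain an explicit exponential rate for layers. A brief proof that optimal networks can be taken deterministic is included.
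\end{abstract}

\section{Introduction}
Large deep neural networks are costly to train and to deploy, and removing units and layers during training reduces both costs. Guenter and Sideris \cite{GS} do this by multiplying every unit and every residual block by a Bernoulli random variable (RV), whose parameter is learned together with the weights. Their main theoretical result justifies early removal: under the ODE that underlies training, a layer or unit that enters an explicit ball converges to its elimination \cite[Theorems 3.2 and 3.3]{GS}.

The difficulty is that a layer can be eliminated in two ways, through its own Bernoulli parameter or through those of all its units. The limit is therefore a set, and the Lyapunov function used in \cite{GS} need not tend to zero. The proof there imports two bounds from \cite[Appendix A]{GSunit}, extends one of them to layers by a telescoping sum of conditional expectations, and computes two Lie derivatives. It then applies the invariance-like theorem \cite[Theorem 8.4]{Khalil} twice, under a Lipschitz assumption, and checks invariance of the limit set for layers by cases. We know of no other proof.

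\subsection{Overview of the Proposed Proof and Summary of Contributions}
Let $w$ be the weights on the nonlinear path of a block, $\theta_B$ the parameter of the block and $\theta_1$ the vector of parameters of its units. The squared distance to the set of pruned states is
\begin{align*}
d^2=\min\left\{\norm{w}^2+\theta_B^2,\ \norm{w}^2+\norm{\theta_1}^2\right\},
\end{align*}
with one entry for each way of eliminating the layer. Since both ways produce the same network, both entries obey the same bound: for small $w$, each decreases at rate at least $2\lambda\norm{w}^2+R_m\theta_B\norm{\theta_1}_1$, where $\lambda,R_m>0$ come from the regularization. This rate controls neither entry separately, but it controls their minimum, because a product of two nonnegative numbers is at least the square of the smaller one. Hence $d$ decays exponentially, and every assertion of the theorem on layers follows (Theorem~\ref{thm:layer}).

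The preliminary estimates also become shorter. Switching off a unit is the same as zeroing its fan-out weights, so the bounds imported from \cite{GSunit} reduce to the boundedness of a continuous gradient on a compact set. The telescoping sum is replaced by one use of the mean value theorem, and a single calculation then serves both layers and units (Theorem~\ref{thm:unit}). No result of \cite{GS,GSunit,GSlayer} and no theorem of stability theory is used.

Section~\ref{sec:formulation} recalls the model. Section~\ref{sec:main} states the results, numbered as in \cite{GS}, and the Appendices contain their proofs. Section~\ref{sec:related} discusses earlier work and what we take from it, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent\emph{Notation:} $\norm{\cdot}$ is the Euclidean/Frobenius norm, $\dist$ the associated distance, $\norm{\cdot}_1$ the sum of absolute values and $\odot$ the componentwise product. Invariance always refers to forward time.

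\section{Problem Formulation and Background Material}\label{sec:formulation}
The network of \cite{GS}, with biases absorbed in the weights, is given by $z^1=x$ and
\begin{align}\label{eq:net}
\bar z^l=\xi_2^l\odot h^l(z^l),\qquad
z^{l+1}=\xi_B^l\,W_2^l\left(\xi_1^l\odot a^l(W_1^l\bar z^l)\right)+W_3^l\bar z^l,\qquad l=1,\dots,L,
\end{align}
with output $h^{L+1}(z^{L+1})$. Here $a^l,h^l$ are activation functions. The scalars $\xi_B^l$ and the entries of $\xi_1^l,\xi_2^l$ are independent Bernoulli RVs with parameters $\theta_B^l,\theta_1^l,\theta_2^l$. We collect the weights in $W$, the RVs in $\Xi$ and the trainable Bernoulli parameters in $\Theta$, which ranges over a unit cube $\mathcal H$. Given data $\{(x_n,y_n)\}_{n=1}^N$ and $\lambda,\nu>0$, training minimizes
\begin{align}\label{eq:loss}
\mathcal L(W,\Theta)=C(W,\Theta)+\frac\lambda2\norm{W}^2+\nu J_{FP}(\Theta),\qquad
C(W,\Theta)=\E_\Xi\Big[-\frac1N\sum_{n=1}^N\log p(y_n\mid x_n,W,\Xi)\Big].
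\end{align}
The complexity index has the form
\begin{align}\label{eq:J}
J_{FP}=\sum_{l=1}^L\Big[\theta_B^l\norm{\theta_1^l}_1\left(c_1^l\norm{\theta_2^l}_1+c_a^l+c_2^l\norm{\theta_2^{l+1}}_1\right)+c_3^l\norm{\theta_2^l}_1\norm{\theta_2^{l+1}}_1+\alpha\theta_B^l\Big].
\end{align}
In the notation of \cite{GS}, $c_k^l=\beta f_k^l/F+(1-\beta)p_k^l/P\geq0$ with $\beta\in[0,1]$ mixes operation and parameter counts, and $c_a^l>0$. We have absorbed a factor $1/L$ in $\alpha\geq0$.

Training is modeled by the projected ODE
\begin{align}\label{eq:ode}
\dot W=-\nabla_W\mathcal L,\qquad \dot\Theta=-\nabla_\Theta\mathcal L-h,
\end{align}
where $h$ cancels each component of $-\nabla_\Theta\mathcal L$ that points out of $\mathcal H$ and is zero in the other components. A solution is a locally absolutely continuous curve on $t\geq0$ with $\Theta(t)\in\mathcal H$ that satisfies \eqref{eq:ode} for almost every $t$. Inequalities for time derivatives are also meant almost everywhere.

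\section{Main Results}\label{sec:main}
\subsection{Optimal Solutions}
We begin with the description of the minimizers, which is independent of the dynamics.

\begin{theorem}\label{thm:det}
Fix $W$ and let $\Theta$ be a local or global minimizer of $\mathcal L(W,\cdot)$ on $\mathcal H$. Then $\mathcal L(W,\Xi)=\mathcal L(W,\Theta)$ for every vertex $\Xi$ of $\mathcal H$ that has positive probability under $\mathrm{Bernoulli}(\Theta)$. In particular, every minimal value is attained by a deterministic network.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:det}.
\end{proof}

\subsection{Domains of Attraction and Pruning}
Fix a block with $K$ units and omit its superscript. Unit $i$ has fan-in weights $w_{1i}$ (row $i$ of $W_1$) and fan-out weights $w_{2i}$ (column $i$ of $W_2$). We put $w_i=(w_{1i},w_{2i})$ and $w=(w_i)_{i=1}^K$. Let $C^b$ be $C$ evaluated at $\theta_B=b$, and let $C_{i,b}$ be $C^1$ evaluated at $\theta_{1i}=b$, for $b\in\{0,1\}$. As shown in Appendix~\ref{app:dyn}, the equations \eqref{eq:ode} for this block read
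\begin{align}\label{eq:dyn}
\begin{split}
\dot w_{ji}&=-\theta_B\theta_{1i}\nabla_{w_{ji}}C_{i,1}-\lambda w_{ji},\qquad j\in\{1,2\},\\
\dot\theta_{1i}&=-\theta_B\left[C_{i,1}-C_{i,0}+R\right]-h_{1i},\\
\dot\theta_B&=-\left[C^1-C^0+R\norm{\theta_1}_1\right]-\nu\alpha-h_B,
\end{split}
\end{align}
where $\theta_{1i}h_{1i}\geq0$, $\theta_Bh_B\geq0$ and $R=\nu(c_1^l\norm{\theta_2^l}_1+c_a^l+c_2^l\norm{\theta_2^{l+1}}_1)$. Let $R_m>0$ be any lower bound for $R$ along the solution, for example $\nu c_a^l$. We need only the following assumptions:
\begin{itemize}
\item[(A1)] the weights $W(t)$ stay in a bounded set $\mathcal W$;
\item[(A2)] the activation functions are continuously differentiable, and so is the log-likelihood as a function of $z^{L+1}$, as it is for the Gaussian and cross-entropy models of \cite{GS}.
\end{itemize}
The domains in \cite{GS} are defined through constants $\eta,\kappa>0$ such that, on $\mathcal W\times\mathcal H$ and for all $i,j$,
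\begin{align}\label{eq:const}
|w_{ji}^T\nabla_{w_{ji}}C_{i,1}|\leq\eta\norm{w_{ji}},\qquad
|C_{i,1}-C_{i,0}|\leq\kappa\left(\norm{w_{1i}}+\norm{w_{2i}}\right).
\end{align}
We prove in Lemma~\ref{lm:const} that such constants exist, and the theorems hold for every such pair. Set
\begin{align*}
\mu=\min\Big\{\lambda,\frac{R_m}2\Big\},\qquad
r_*=\frac{R_m}{2\sqrt2\,(\eta+\kappa)},\qquad
\Lambda_B=\frac{\norm{w}^2+\theta_B^2}2,\qquad
\Lambda_i=\frac{\norm{w_i}^2+\theta_{1i}^2}2,
\end{align*}
and fix any radius $0<r<r_*$. The choice $r=R_m/(4(\eta+\kappa))$ gives exactly the sets of \cite{GS}.

\begin{theorem}\label{thm:layer}
Assume (A1) and (A2). For the state $s_B=(w,\theta_B,\theta_1)$ of the block, let
\begin{align*}
\mathcal D_B=\left\{s_B\mid\Lambda_B\leq r^2/2\right\},\qquad
E_B=\left\{s_B\in\mathcal D_B\mid w=0,\ \theta_B\norm{\theta_1}_1=0\right\}.
\end{align*}
Then every solution with $s_B(0)\in\mathcal D_B$ remains in $\mathcal D_B$ and satisfies
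\begin{align}\label{eq:rate}
\dist(s_B(t),E_B)\leq e^{-\mu t}\dist(s_B(0),E_B),\qquad t\geq0.
\end{align}
In particular, $E_B$ is invariant and asymptotically stable in $\mathcal D_B$, and its region of attraction contains $\mathcal D_B$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:layer}.
\end{proof}

\begin{theorem}\label{thm:unit}
Assume (A1) and (A2). For the state $s_U=(w_i,\theta_{1i},\theta_B)$ of unit $i$, let
\begin{align*}
\mathcal D_U=\left\{s_U\mid\Lambda_i\leq r^2/2\right\},\qquad
E_U=\left\{s_U\in\mathcal D_U\mid w_i=0,\ \theta_B\theta_{1i}=0\right\}.
\end{align*}
Then every solution with $s_U(0)\in\mathcal D_U$ remains in $\mathcal D_U$ and satisfies $\dist(s_U(t),E_U)\to0$. That is, $E_U$ is attractive and its region of attraction contains $\mathcal D_U$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:unit}.
\end{proof}

Thus, a layer or unit that has entered its domain cannot recover and may be pruned. We close with two remarks on how these statements compare with those of \cite{GS}.

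\medskip
\noindent\emph{Meaning of stability:} In \cite{GS}, both sets are called ``locally asymptotically stable (attractive)'', and the property proved is that they attract $\mathcal D_B$ and $\mathcal D_U$, as above. Attraction of a full neighborhood fails in general. Indeed, if $r<1$, the states with $w=0$, $\theta_B=0$, $\theta_{1i}>r$ are equilibria that come arbitrarily close to $E_U$. For $\alpha=0$, the states with $w=0$, $\theta_1=0$, $\theta_B>r$ play the same role for $E_B$. Lyapunov stability of $E_B$, on the other hand, holds for all small perturbations. By Theorem~\ref{thm:layer} with radius $r+\delta<r_*$, a solution that starts within $\delta$ of $E_B$ stays within $2\delta$ of it.

\medskip
\noindent\emph{Assumptions:} We do not use the conditions of \cite{GS} that $a^l(0)=0$ and that the activations have bounded derivatives, and the moment conditions on the data are automatic for the finite average \eqref{eq:loss}. We also drop the assumption that \eqref{eq:dyn} is locally Lipschitz. This is useful because the projection terms are discontinuous on the boundary of $\mathcal H$, where the pruned states lie.

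\section{Review of Related Literature}\label{sec:related}
\noindent\emph{Simultaneous Training and Pruning:}
Domains of attraction were obtained for units alone in \cite{GSunit} and for layers alone in \cite{GSlayer}, where the limit is a single point. The closest work is \cite{GS}. The model, the functions $\Lambda_B$ and $\Lambda_i$, and the two inequalities of Lemma~\ref{lm:decay} are due to that paper, as is the observation that switching off all units switches off the block. What we add is the use of $\min\{\Lambda_B,\sum_i\Lambda_i\}$, the resulting bound \eqref{eq:rate}, and the short derivation of the estimates. For a different model with real-valued multiplicative gates, \cite{Kolb} proves exponential decay of the imbalance between the factors under gradient flow.

\medskip
\noindent\emph{Lyapunov Methods:}
Taking minima of Lyapunov functions is a known device for switched systems; see \cite{DTZ}. The last step in the proof of Theorem~\ref{thm:unit} is the standard direct argument for the Lipschitz case of Barb\u{a}lat's lemma; compare \cite{Tao,FW}.

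\medskip
\noindent\emph{Multilinear Optimization:}
It is classical that a multilinear function on a cube is an average of its vertex values and so attains its minimum at a vertex; see \cite{BH}. The proof of Theorem~\ref{thm:det} in \cite{GS} uses multilinearity to round one coordinate at a time. We round all coordinates at once by averaging.

\section{Conclusion}\label{sec:conclusion}
We have reproved the theorems of \cite{GS} by elementary calculus, with the same domains of attraction and fewer assumptions. The two ways of eliminating a layer give two Lyapunov functions with a common bound on their derivatives, and their minimum measures the distance to the pruned set. This distance decays at rate at least $\min\{\lambda,R_m/2\}$, whether or not the rest of the network has converged.

\appendix
\section{Proof of Theorem~\ref{thm:det}}\label{app:det}
\begin{proof}
By \eqref{eq:loss} and \eqref{eq:J}, $f=\mathcal L(W,\cdot)$ is affine in each coordinate. Draw $\Xi\sim\mathrm{Bernoulli}(\Theta)$ and let $\Theta_\tau=\Theta+\tau(\Xi-\Theta)\in\mathcal H$ for $\tau\in[0,1]$. This vector has independent coordinates and mean $\Theta$, so $\E f(\Theta_\tau)=f(\Theta)$. For small $\tau$, minimality gives $f(\Theta_\tau)\geq f(\Theta)$ for every outcome, so equality holds for every outcome of positive probability. For such an outcome, $f(\Theta_\tau)$ is a polynomial in $\tau$ that equals $f(\Theta)$ on an interval, and hence also at $\tau=1$.
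\end{proof}

\section{Derivation of the Dynamical System \eqref{eq:dyn}}\label{app:dyn}
The nonlinear path of the block in \eqref{eq:net} outputs
\begin{align}\label{eq:path}
\xi_B\sum_{i=1}^K\xi_{1i}\,w_{2i}\,a(w_{1i}^T\bar z).
\end{align}
Conditioning on $\xi_B$ and $\xi_{1i}$ gives
\begin{align}\label{eq:cond}
C=\theta_BC^1+(1-\theta_B)C^0,\qquad C^1=\theta_{1i}C_{i,1}+(1-\theta_{1i})C_{i,0}.
\end{align}
By \eqref{eq:path}, $C^0$ does not depend on $w$ or $\theta_1$, and $C_{i,0}$ does not depend on $w_i$. Differentiating \eqref{eq:cond} and \eqref{eq:J} now yields \eqref{eq:dyn}. A component of $h$ can be negative only where the corresponding parameter is $0$, so $\theta_{1i}h_{1i}\geq0$ and $\theta_Bh_B\geq0$.

\section{Proof of Theorem~\ref{thm:layer} and Theorem~\ref{thm:unit}}
Both proofs rest on the next two lemmas.

\begin{lemma}\label{lm:const}
Under (A1) and (A2), there are constants $\eta,\kappa>0$ satisfying \eqref{eq:const}.
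\end{lemma}
\begin{proof}
Let $\mathcal B\supseteq\mathcal W$ be a closed ball centered at $0$. The function $C$ is a finite sum of continuously differentiable functions, so $\norm{\nabla_WC}\leq G$ on the compact set $\mathcal B\times\mathcal H$ for some $G>0$. This gives the first bound with $\eta=G$. By \eqref{eq:path}, $C_{i,0}$ is the value of $C_{i,1}$ at $w_{2i}=0$. Shrinking $w_{2i}$ to $0$ does not leave $\mathcal B$, so $|C_{i,1}-C_{i,0}|\leq G\norm{w_{2i}}$ and we may take $\kappa=G$.
\end{proof}

\begin{lemma}\label{lm:decay}
Let $q_i=\lambda\norm{w_i}^2+\frac{R_m}2\theta_B\theta_{1i}$. Along a solution,
\begin{align*}
\text{(a)}\quad\dot\Lambda_i\leq-q_i\ \text{ while }\norm{w_i}\leq r_*,\qquad\quad
\text{(b)}\quad\dot\Lambda_B\leq-\sum_iq_i\ \text{ while }\norm{w}\leq r_*.
\end{align*}
\end{lemma}
\begin{proof}
Put $\rho=\sqrt2\,r_*$, so that $(\eta+\kappa)\rho=R_m/2$. If $\norm{w_i}\leq r_*$, then $\norm{w_{1i}}+\norm{w_{2i}}\leq\rho$, and \eqref{eq:dyn} and \eqref{eq:const} give
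\begin{align}\label{eq:two}
w_i^T\dot w_i\leq-\lambda\norm{w_i}^2+\eta\rho\,\theta_B\theta_{1i},\qquad
\theta_{1i}\dot\theta_{1i}\leq-(R_m-\kappa\rho)\,\theta_B\theta_{1i}.
\end{align}
Their sum is (a). For (b), regard $C^1$ as a function of $\theta_1\in[0,1]^K$. It equals $C^0$ at $\theta_1=0$ by \eqref{eq:path}, and its partial derivatives $C_{i,1}-C_{i,0}$ are at most $\kappa\rho$ in absolute value. The mean value theorem gives $|C^1-C^0|\leq\kappa\rho\norm{\theta_1}_1$, and therefore
\begin{align*}
\theta_B\dot\theta_B\leq-(R_m-\kappa\rho)\sum_i\theta_B\theta_{1i}.
\end{align*}
Adding the first inequality of \eqref{eq:two} for every $i$ gives (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:layer}}\label{app:layer}
\begin{proof}
By Lemma~\ref{lm:decay}(b), $\Lambda_B$ is nonincreasing as long as it is below $r_*^2/2$. It starts at or below $r^2/2<r_*^2/2$, so the solution remains in $\mathcal D_B$ and both parts of the lemma apply at all times.

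The set $E_B$ is the union of $\{w=0,\ \theta_B=0\}$ and $\{w=0,\ \theta_1=0,\ \theta_B\leq r\}$. Hence $d=\dist(s_B,E_B)$ satisfies
\begin{align*}
d^2=2\min\Big\{\Lambda_B,\sum_i\Lambda_i\Big\}=\norm{w}^2+\min\{\theta_B,\norm{\theta_1}\}^2\leq\norm{w}^2+\theta_B\norm{\theta_1}_1\leq\frac1\mu\sum_iq_i.
\end{align*}
The minimum of two absolutely continuous functions is absolutely continuous, and almost everywhere its derivative equals one of theirs. Lemma~\ref{lm:decay} therefore gives
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\,d^2\leq-2\sum_iq_i\leq-2\mu\,d^2.
\end{align*}
Thus $e^{2\mu t}d^2$ is nonincreasing, which is \eqref{eq:rate}. Stability and attraction are immediate, and invariance of the closed set $E_B$ is the case $d(0)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unit}}\label{app:unit}
\begin{proof}
As above, Lemma~\ref{lm:decay}(a) keeps the solution in $\mathcal D_U$, and integrating it gives $\int_0^\infty q_i\,\mathrm dt\leq\Lambda_i(0)$. The state is bounded by (A1). So is its velocity, since $\nabla\mathcal L$ is continuous and the projection only sets components to zero. Hence $\dot q_i$ is bounded, and $\frac{\mathrm d}{\mathrm dt}q_i^2=2q_i\dot q_i$ is integrable. It follows that $q_i\geq0$ has a limit, which is $0$ because $q_i$ is integrable. Finally,
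\[
\dist(s_U,E_U)^2=\norm{w_i}^2+\min\{\theta_B,\theta_{1i}\}^2\leq q_i/\mu\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
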